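\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tcolorbox}

\def\NP{\textsf{NP}}
\def\P{\textsf{P}}
\def\cost{\textsf{cost}}
\def\OPT{\textsf{OPT}}
\def\I{\mathcal{I}}
\def\poly{\mathrm{poly}}
\def\problemname{\textsc{Temporal-EnvyMin}}

\begin{document}
\title{Cumulative Envy with Identical Valuations and a Fixed Order: Hardness for Two Agents and Nearly Tight Approximation under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness and Approximation of Cumulative Envy}
\institute{}
\maketitle

\begin{abstract}
We consider $m$ indivisible goods that arrive in a known, fixed order and are allocated to $n$ agents with additive valuations. The goal is to minimize the \emph{cumulative maximum envy}, which adds up the largest pairwise envy of every round. Goldberg, Robinson and Teh showed that this objective has no constant-factor approximation unless $\P=\NP$, even for identical valuations.

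For identical valuations, with $n$ part of the input, we determine the best polynomial-time approximation ratio up to a factor $O((\log\log m)^4)$, assuming the Exponential Time Hypothesis (ETH). We achieve the ratio $O(m(\log\log m)^2/\log^2 m)$ and show that ETH excludes the ratio $o(m/(\log m\log\log m)^2)$. We also prove that the problem with identical valuations is \NP-complete for every fixed $n\ge2$. Assuming $\P\ne\NP$, this confirms a conjecture of the same authors. For binary valuations, we give an $m$-approximation and exclude the ratio $o(m/\log m)$ under ETH. For general additive valuations, no finite ratio is possible even for two agents, unless $\P=\NP$.
\end{abstract}

\section{Introduction}

When indivisible goods are handed out over a long period, the agents have to live with every intermediate allocation. A division that is fair in the end may leave one agent far behind for most of that period. \emph{Temporal fair division}~\cite{cookson,elkind} addresses this concern. The planner knows the entire sequence of goods and is judged on all prefixes of the allocation.

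Goldberg, Robinson and Teh~\cite{grt} recently gave this model an optimization objective. If $c_t$ is the largest envy between two agents after $t$ of the $m$ goods have been allocated, they seek to minimize $c_1+\dots+c_m$. Their first theorem states that, for a fixed arrival order and identical valuations, the problem is strongly \NP-complete and has no constant-factor approximation unless $\P=\NP$. They prove the same inapproximability for binary valuations, and they give an FPTAS for a fixed number of agents with identical valuations.

These results leave two questions. First, if a constant ratio is impossible, what is the best ratio? Second, their reduction uses an unbounded number of agents. Is the problem with identical valuations still hard for a constant number of agents? They conjecture that it is. We answer the first question up to powers of $\log\log m$ for identical valuations, assuming the Exponential Time Hypothesis (ETH), and we prove the hardness asked for in the second.

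\subsection{Our Contributions}

Section~\ref{sec:hard} contains the lower bounds. For identical valuations, with the number of agents $n$ part of the input, we show that under ETH no polynomial-time algorithm has ratio
\[
o\!\left(\frac{m}{\log^2 m\,(\log\log m)^2}\right).
\]
This holds even when all values are positive integers at most $m^2$ (Theorem~\ref{thm:inapprox}). We then prove \NP-completeness under identical valuations for every fixed $n\ge2$ (Theorem~\ref{thm:fixed}). Hence the FPTAS of~\cite{grt} cannot be replaced by an exact polynomial-time algorithm unless $\P=\NP$. For binary valuations, ETH excludes the ratio $o(m/\log m)$ (Theorem~\ref{thm:binary}). For two agents with general additive valuations, it is \NP-complete to decide whether the optimum is zero (Proposition~\ref{prop:general}).

Section~\ref{sec:alg} contains the algorithms. For binary valuations, a greedy rule with suitable tie-breaking has ratio $m$ (Proposition~\ref{prop:greedy}). For identical valuations and any number of agents, we achieve the ratio
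\[
O\!\left(\frac{m\,(\log\log m)^2}{\log^2 m}\right)
\]
in polynomial time (Corollary~\ref{cor:poly}). Under ETH, identical valuations are therefore strictly easier to approximate than binary ones.

Our bounds for identical valuations also nearly match beyond polynomial time. For each fixed $\alpha\in[1/2,1)$, the ratio $O(m^\alpha)$ can be achieved in time $\exp(m^{(1-\alpha)/2+o(1)})$ times a polynomial in the input size, and under ETH the exponent $(1-\alpha)/2$ cannot be lowered (Corollary~\ref{cor:tradeoff} and Theorem~\ref{thm:inapprox}).

\subsection{Related Work}

The closest work is~\cite{grt}. We take from it the model, Lemma~\ref{lem:grt}, and the idea of appending goods that make a final imbalance persist. That paper also studies a variant in which the algorithm chooses the order, which we do not consider.

\medskip\noindent\textbf{Offline Fair Division and Scheduling.}
Lipton et al.~\cite{lipton} studied the minimization of maximum envy in a single allocation. For identical valuations this is a load balancing problem. Buchem et al.~\cite{buchem} gave an additive approximation scheme for it, which we use as a subroutine.

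Chen, Jansen and Zhang~\cite{cjz} reduce formulas of size $q$ to scheduling instances with $O(q/\eta)$ jobs and makespan $O(2^{3/\eta}q^{1+\eta})$, for any $\eta>0$. Our Lemma~\ref{lem:partition} follows their framework, in which huge jobs leave prescribed gaps and pairs of jobs relay truth values through layers. We route these values through a Bene\v{s} network~\cite{benes} and use an encoding whose overhead does not grow exponentially with the number of layers. Our sum-of-squares argument is in the spirit of Behrend's construction~\cite{behrend}. Progression-free sets were used in a related reduction by Chen, Tao and Verschae~\cite{ctv}.

\medskip\noindent\textbf{Online Fair Division.}
For binary valuations, the \textsc{Balanced Like} mechanism of Aleksandrov et al.~\cite{aleksandrov} keeps all envy at most one. Proposition~\ref{prop:greedy} adds a tie-breaking rule under which it avoids envy in every round whenever that is possible.

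\medskip\noindent\textbf{Temporal Fair Division.}
He et al.~\cite{he}, Cookson et al.~\cite{cookson} and Elkind et al.~\cite{elkind} ask when envy-freeness up to one good can be maintained over time. Recent work treats mixed items~\cite{choi} and chores~\cite{teh}. These papers impose a fairness constraint on each prefix and do not minimize cumulative envy.

\section{Preliminaries}

Write $[z]=\{1,\dots,z\}$. An instance $\I$ has agents $N=[n]$ with $n\ge2$, goods $G=\{g_1,\dots,g_m\}$ listed in arrival order, and an additive valuation $v_i$ for each agent. Values are nonnegative integers written in binary. Valuations are \emph{identical} if all $v_i$ equal one function $v$, and \emph{binary} if every $v_i(g)$ is $0$ or $1$.

An \emph{allocation sequence} $S\in N^m$ names the recipient of each good. If $A_i^t$ is the bundle of agent $i$ after round $t$, we set
\[
c_t(S)=\max_{i,j\in N}\bigl(v_i(A_j^t)-v_i(A_i^t)\bigr),\qquad
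\cost(S)=\sum_{t=1}^m c_t(S).
\]
Taking $i=j$ shows that $c_t(S)\ge0$. We omit $S$ when it is clear. Let $\OPT=\min_S\cost(S)$. An algorithm has \emph{ratio} $\rho$ if it always returns a sequence of cost at most $\rho\cdot\OPT$. All algorithms are deterministic, and logarithms are to base $2$.

Under identical valuations, we call $v(A_i^t)$ the \emph{load} of agent $i$. Let $L_t$ and $U_t$ be the smallest and largest loads after round $t$. The \emph{gap} of a list of numbers is its maximum minus its minimum, and the gap of a partition is the gap of its bundle values. Thus $c_t=U_t-L_t$ is the gap of the loads.

\begin{lemma}[\cite{grt}]\label{lem:grt}
Under identical valuations, every allocation sequence satisfies $v(g_t)\le c_t+L_t-L_{t-1}$ for all $t$. Consequently, $\OPT\ge v(G)/2$.
\end{lemma}
\begin{proof}
The load of the recipient of $g_t$ rises from at least $L_{t-1}$ to at most $U_t=c_t+L_t$. Now sum over $t$ and use $L_m\le v(G)/n\le v(G)/2$. \qed
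\end{proof}

ETH~\cite{ipz} asserts that, for some $s>0$, \textsc{3-Sat} with $q$ variables cannot be solved in time $O(2^{sq})$. We use the following known facts. \textsc{Partition}, \textsc{3-Coloring}, and \textsc{Independent Set} in cubic graphs are \NP-complete~\cite{gj}. Under ETH, there is an $s>0$ such that neither of the two graph problems can be solved in time $O(2^{s(|V|+|E|)})$. This follows from the sparsification lemma and linear-size reductions; see~\cite{ipz} and, for cubic graphs,~\cite{amiri}.

The next example shows that the natural greedy rule does not achieve a sublinear ratio.

\begin{example}
Let two agents have identical valuations, and let the values be $1,1,2,0,\dots,0$. Giving every good to an agent of smallest load costs $1+0+2(m-2)=2m-3$. Giving the first two goods to one agent and the third to the other costs $3$.
\end{example}

\section{Intractability Results}\label{sec:hard}

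We use the name from~\cite{grt} for both the decision problem and its minimization version.

\begin{tcolorbox}[title=\problemname]
\textbf{Input:} An instance $\I$ and an integer $\gamma\ge0$.\\
\textbf{Question:} Is $\OPT\le\gamma$?
\end{tcolorbox}

\begin{theorem}\label{thm:inapprox}
Consider \problemname{} with identical valuations, $n$ part of the input, and all values in $\{1,\dots,m^2\}$.
\begin{enumerate}
\item[(i)] Unless $\P=\NP$, no polynomial-time algorithm has ratio $m^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$.
\item[(ii)] Under ETH, no polynomial-time algorithm has ratio $o(m/(\log m\log\log m)^2)$.
\item[(iii)] Under ETH, for every fixed $\alpha\in(0,1)$, no algorithm with ratio $O(m^\alpha)$ runs in time $2^{o(m^{(1-\alpha)/2}/\log m)}\,\poly(|\I|)$.
\end{enumerate}
\end{theorem}

The ratio in (i) can also be obtained by lengthening the padding in the reduction of~\cite{grt}. Parts (ii) and (iii) need hard partition instances that have both few numbers and small numbers. The following lemma provides them.

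\begin{lemma}\label{lem:partition}
Given a cubic graph $H$ with $q$ vertices and an integer $0\le\kappa\le q/2$, one can compute in polynomial time integers $n,\ell,K=\Theta(q\log q)$ and $x_1,\dots,x_\ell\in[K]$ with sum $nK$ that have the following property. The numbers $x_i$ can be split into $n$ parts of sum $K$ if and only if $H$ has an independent set of size $\kappa$.
\end{lemma}

We first derive the theorem and then prove the lemma.

\begin{proof}[of Theorem~\ref{thm:inapprox}]
Let $(H,\kappa)$ be an instance of \textsc{Independent Set} in cubic graphs. We may assume $\kappa\le q/2$, since a cubic graph has no larger independent set. Apply Lemma~\ref{lem:partition} and set $B=2\ell K+1=\Theta(q^2\log^2q)$. For any $m\ge B$, take $n$ agents and goods with values
\[
2mx_1,\ \dots,\ 2mx_\ell,\ \underbrace{1,\dots,1}_{m-\ell}.
\]
These values are at most $2mK\le m^2$, and the instance has size $\poly(m)$.

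For a yes-instance, divide the first $\ell$ goods equally and allocate the rest in round-robin order. Each of the first $\ell$ rounds costs at most $2mK$, and each later round costs at most $1$. Hence $\OPT\le mB$.

For a no-instance, the loads after round $\ell$ are multiples of $2m$ and are not all equal. The remaining goods have total value less than $m$. Each of the last $m-\ell\ge m/2$ rounds therefore costs more than $m$, so $\OPT\ge m^2/2$.

Any algorithm with ratio less than $m/(2B)$ thus decides $(H,\kappa)$. It remains to choose $m$.

For (i), take $m=(3B)^{\lceil1/\varepsilon\rceil}$. This is polynomial in $q$, and $m^{1-\varepsilon}\le m/(3B)$.

For (ii), fix $\eta>0$ and take $m=2^{\lceil\eta q\rceil}$. Then $(\log m\log\log m)^2=\Theta(B)$, with constants depending on $\eta$. For large $q$ we have $m\ge B$, and the assumed ratio is less than $m/(2B)$. The running time is $2^{O(\eta q)}$, with a constant independent of $\eta$. Since $\eta$ is arbitrary, this contradicts ETH.

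For (iii), suppose that the ratio is at most $Cm^\alpha$ with $C\ge1$, and take $m=\lceil(3CB)^{1/(1-\alpha)}\rceil$. Then $Cm^\alpha\le m/(3B)$ and $m^{(1-\alpha)/2}/\log m=O(q)$. The running time is $2^{o(q)}$, which contradicts ETH. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:partition}]
We construct a packing problem whose objects have several attributes, and then encode each object as one integer. Each vertex will send one bit to each incident edge, saying whether it belongs to the independent set.

\paragraph{Routing.}
Number the vertices from $0$ to $q-1$ and the edges from $0$ to $3q/2-1$. A \emph{wire} is a pair $w=(u,e)$ in which vertex $u$ is an endpoint of edge $e$. Give the three wires at each vertex distinct labels $r(w)\in\{0,1,2\}$, and the two wires at each edge distinct labels $r'(w)\in\{0,1\}$. Let $k$ be the least integer with $2^k\ge8q$, and set
\[
h_t=\min\{t,2k-t\}\quad(0\le t\le2k),\qquad j_t=\min\{h_{t-1},h_t\}\quad(1\le t\le2k).
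\]
Thus $(j_1,\dots,j_{2k})=(0,1,\dots,k-1,k-1,\dots,1,0)$ and $\{h_{t-1},h_t\}=\{j_t,j_t+1\}$.

We need injective maps $p_0,\dots,p_{2k}$ from the wires to $\{0,\dots,2^k-1\}$ such that, for each $w=(u,e)$,
\[
p_0(w)=5u+r(w),\qquad p_{2k}(w)=5e+r'(w),
\]
and $p_{t-1}(w)$ and $p_t(w)$ differ at most in bit $j_t$. Here bit $0$ is the least significant bit.

These maps come from the Bene\v{s} network~\cite{benes}, whose routing we recall. Extend $p_0(w)\mapsto p_{2k}(w)$ to a permutation $\sigma$ of all $k$-bit numbers. The bipartite multigraph with one edge $(\lfloor x/2\rfloor,\lfloor\sigma(x)/2\rfloor)$ for each $x$ is $2$-regular, so it splits into two perfect matchings, numbered $0$ and $1$. In the first step, replace bit $0$ of $x$ by the number of its matching. Route each matching recursively on the higher bits. In the last step, set bit $0$ to that of $\sigma(x)$. This takes polynomial time.

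\paragraph{Objects.}
For each wire $w$ and each $0\le t\le2k$, define
\[
X(w,t)=2^{h_t}\left(2\left\lfloor p_t(w)/2^{h_t}\right\rfloor+1\right),\qquad
Y(w,t)=p_t(w)\bmod2^{h_t}.
\]
So $X$ records the high bits of the position, and $Y$ records the low bits. Let $\beta_t(w)$ be bit $j_t$ of $p_t(w)$ for $t\in[2k]$, and let $\beta_0(w)=\beta_{2k+1}(w)=0$.

For each pair $(w,t)$ we create two \emph{tokens}, one with \emph{mark} $0$ and one with mark $1$. The pair and both of its tokens have
\begin{itemize}
\item \emph{layer} $t$;
\item \emph{address} $4X(w,t)+(-1)^tY(w,t)$;
\item \emph{color} $(t\bmod2,\ r(w),\ r'(w),\ \beta_t(w),\ \beta_{t+1}(w))$, one of $48$ possibilities.
\end{itemize}
We also create \emph{fillers}, with layer $0$ and address $0$. There are $q$ vertex fillers, of which $\kappa$ have mark $0$ and the rest have mark $3$. There are $3q/2$ edge fillers, of which $3\kappa$ have mark $1$ and the rest have mark $0$. The two kinds of filler receive two new colors.

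\paragraph{Bins.}
Each bin has a \emph{template} and a \emph{mark target}.
\begin{itemize}
\item The \emph{vertex bin} of $u$ has mark target $3$. Its template consists of the pairs $(w,0)$ for the three wires at $u$, and one vertex filler.
\item The \emph{edge bin} of $e$ has mark target $2$. Its template consists of the pairs $(w,2k)$ for the two wires at $e$, and one edge filler.
\item For each wire $w$ and each $t\in[2k]$, there is a \emph{step-$t$ bin} with mark target $1$. Its template consists of $(w,t-1)$ and $(w,t)$.
\end{itemize}
Every pair $(w,t)$ occurs in exactly two templates. A \emph{packing} distributes all tokens and fillers so that each bin has the same multiset of colors, the same layer sum and the same address sum as its template, and its marks add up to its target. We show that a packing exists if and only if $H$ has an independent set of size $\kappa$.

\paragraph{From an independent set to a packing.}
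Let $b_w=1$ if the vertex of $w$ is in the independent set, and let $b_w=0$ otherwise. Fill every bin according to its template. A vertex bin takes the token of $(w,0)$ with mark $b_w$. The step-$t$ bin of $w$ takes the token of $(w,t-1)$ with mark $1-b_w$ and the token of $(w,t)$ with mark $b_w$. An edge bin takes the token of $(w,2k)$ with mark $1-b_w$.

The $\kappa$ chosen vertices need a filler with mark $0$, and the other vertices need mark $3$. The $3\kappa$ edges that meet the independent set need a filler with mark $1$, and the other edges need mark $0$. These are exactly the available fillers.

\paragraph{From a packing to an independent set.}
Fix a packing. The colors ensure that each bin contains as many tokens as its template has pairs. Let $f$ be a real function on the pairs $(w,t)$. If the $d$ tokens of a bin have $f$-values $f_1,\dots,f_d$, define its \emph{dispersion} as
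\[
\sum_{a<b}(f_a-f_b)^2=d\sum_af_a^2-\Bigl(\sum_af_a\Bigr)^2.
\]
Define the dispersion of a template in the same way. Fillers are ignored here. We use the following observation twice.

\begin{quote}
$(\ast)$ Suppose that every bin has the same $f$-sum as its template, and at least the dispersion of its template. Then every bin has exactly the dispersion of its template.
\end{quote}

Indeed, each pair has two tokens and lies in two templates. The total of $f^2$ over the bins thus equals its total over the templates. By the displayed identity, the same holds for the total of dispersion divided by $d$, which proves $(\ast)$.

\emph{Step 1: layers.}
Let $f$ be the layer. Vertex and edge templates have dispersion $0$. A step-$t$ bin has two tokens with odd layer sum $2t-1$, so its dispersion is at least $1$, which is that of its template. By $(\ast)$, the tokens in vertex bins have layer $0$, those in edge bins have layer $2k$, and the two tokens in a step-$t$ bin have layers $t-1$ and $t$.

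\emph{Step 2: separating $X$ from $Y$.}
We have $Y=0$ in layers $0$ and $2k$. Hence each vertex or edge bin has the $X$-sum of its template.

Consider a step-$t$ bin, and put $j=j_t$. Its address sum is
\[
4(X+X')+(-1)^t(Y'-Y),
\]
where primes refer to the token of layer $t$. The first term is a multiple of $2^{j+2}$, and the second has absolute value less than $2^{j+1}$. An integer has at most one decomposition of this form. So both $X+X'$ and $Y'-Y$ agree with the template. In particular, $Y'-Y$ is divisible by $2^j$, because the two positions in the template agree below bit $j$.

\emph{Step 3: high bits.}
Let $f=X$. In a step-$t$ bin, with $j=j_t$, the two $X$-values are $2^j(2a+1)$ and $2^j(4a'+2)$. Here $a=\lfloor p/2^j\rfloor$ for the position $p$ of one token, and $a'=\lfloor p'/2^{j+1}\rfloor$ for the position $p'$ of the other. The values differ by at least $2^j$. Equality holds exactly when $a\in\{2a',2a'+1\}$, that is, when $p$ and $p'$ agree above bit $j$. The template attains equality.

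In a vertex bin, the colors force one token with each label $r\in\{0,1,2\}$. Two tokens with vertices $u_1,u_2$ and labels $r_1,r_2$ have $X$-values at distance
\[
2\,|5(u_1-u_2)+r_1-r_2|.
\]
This equals $2|r_1-r_2|\le4$ if $u_1=u_2$, and is at least $6$ otherwise. The dispersion is therefore at least that of the template, with equality only if all three tokens belong to one vertex. The same argument applies to edge bins, using the labels $r'$.

By $(\ast)$, equality holds in every bin. So the two positions in each step-$t$ bin agree above bit $j_t$. Each vertex bin contains one layer-$0$ token of each wire at some vertex, and the $X$-sum shows that this is the vertex of the bin. Likewise, each edge bin contains one layer-$2k$ token of each of its own two wires.

\emph{Step 4: a step bin holds a single wire.}
Suppose that a step-$t$ bin contains tokens of $(w,t-1)$ and $(w',t)$, and that its template belongs to the wire $w_0$. By Steps 2 and 3, $p_{t-1}(w)$ and $p_t(w')$ agree outside bit $j_t$. Hence so do $p_t(w)$ and $p_t(w')$.

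By the parity entry of the colors, $(w,t-1)$ has the color of $(w_0,t-1)$, and $(w',t)$ has the color of $(w_0,t)$. Therefore $\beta_t(w)=\beta_t(w_0)=\beta_t(w')$. It follows that $p_t(w)=p_t(w')$, and so $w=w'$.

\emph{Step 5: marks.}
Let $b_w$ be the mark of the token of $(w,0)$ in the vertex bin of $w$. The other token of $(w,0)$ has mark $1-b_w$ and lies in a step-$1$ bin. By Step 4 and the mark target, it lies with the token of $(w,1)$ that has mark $b_w$. The other token of $(w,1)$ cannot lie in a step-$1$ bin, because no token of $(w,0)$ is left. So it lies in a step-$2$ bin. By induction along the layers, the edge bin of $w$ contains the token of $(w,2k)$ with mark $1-b_w$.

Choose the $\kappa$ vertices whose bins contain a filler with mark $0$. All wires at these vertices have $b_w=1$. In the bin of an edge with wires $w$ and $w'$, the filler must have mark $b_w+b_{w'}$, so $b_w+b_{w'}\le1$. The chosen vertices are therefore independent.

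\paragraph{Encoding by integers.}
Describe each object by a vector $z\in\mathbb Z^{53}$ that lists $50$ color indicators, the layer, the address and the mark. Then $|z_i|\le M_i$, where $M_i=1$ for the colors and the last three bounds are $2k$, $9\cdot2^k$ and $3$. Each bin prescribes a number $c\in\{2,3,4\}$ of objects and a vector sum $\tau$ with $|\tau_i|\le4M_i$.

Set $P_1=1$, $P_{i+1}=10M_iP_i$ and $Q=2P_{54}$. Then $Q=\Theta(k2^k)=\Theta(q\log q)$ and $\sum_iM_iP_i\le Q/18$. Give an object the \emph{size} $Q+\sum_iz_iP_i$, and give a bin the \emph{demand} $cQ+\sum_i\tau_iP_i$.

Sizes lie within $Q/18$ of $Q$, and the demand lies within $4Q/18$ of $cQ$. So a set of objects whose total size equals the demand has exactly $c$ members. If its vector sum is $\tau+\Delta$, then $\sum_i\Delta_iP_i=0$ and $|\Delta_i|\le8M_i$. The first nonzero $\Delta_i$ would be divisible by $10M_i$, so $\Delta=0$. Packings are thus exactly the distributions that meet all demands.

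The total size equals the total demand. For the number of objects, the colors, the layers and the addresses, this is clear from the templates. The marks add up to $3q(2k+1)+3(q-\kappa)+3\kappa=6qk+6q$, and the mark targets add up to $3q+3q+6qk$.

Finally, let $n=q+3q/2+6qk$ be the number of bins, and let $K=10Q$. The list $x_1,\dots,x_\ell$ consists of all object sizes and, for each bin, one \emph{large number} equal to $K$ minus its demand. The list has $\Theta(q\log q)$ entries and sum $nK$. All demands lie strictly between $0$ and $5Q$, so each large number exceeds $K/2$. In a split into $n$ parts of sum $K$, each part therefore contains exactly one large number, and its other members meet the corresponding demand. Conversely, every packing gives such a split. \qed
\end{proof}

We next turn to a fixed number of agents.

\begin{theorem}\label{thm:fixed}
For every fixed $n\ge2$, \problemname{} with identical valuations is \NP-complete. For $n=2$, this holds even if all values are positive.
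\end{theorem}

Padding alone does not prove this. The numbers in a \textsc{Partition} instance can be exponentially large, so polynomially many extra rounds cannot make a final imbalance of $1$ outweigh the earlier costs. We make the earlier costs cancel instead. For two agents and a large $a$, consider the values
\[
a,\ x_1,\ 2a,\ x_2,\ 2a,\ \dots,\ x_r,\ 2a,\ a.
\]
If the gap is $a+s$ after $x_i$, then giving the next good to the trailing agent turns it into $a-s$. These two rounds cost $2a$ however the $x_i$ are divided, and only the last round depends on the division. Appendix~\ref{app:fixed} gives the proof for all $n$.

The last two results of this section concern other classes of valuations. They are proved in Appendices~\ref{app:binary} and~\ref{app:general}.

\begin{theorem}\label{thm:binary}
Consider \problemname{} with binary valuations and $n$ part of the input. Unless $\P=\NP$, no polynomial-time algorithm has ratio $m^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$. Under ETH, none has ratio $o(m/\log m)$.
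\end{theorem}

\begin{proposition}\label{prop:general}
For two agents with additive valuations, deciding whether $\OPT=0$ is \NP-complete. Hence no polynomial-time algorithm has a finite ratio unless $\P=\NP$.
\end{proposition}

\section{Approximation in Restricted Settings}\label{sec:alg}

By Proposition~\ref{prop:general}, an approximation guarantee requires some restriction on the valuations. We start with the easier case of binary valuations. It is known how to keep $c_t\le1$ in this case~\cite{aleksandrov,elkind}. To obtain a ratio, one must also return a sequence of cost zero whenever one exists. Appendix~\ref{app:greedy} does this with a tie-breaking rule.

\begin{proposition}\label{prop:greedy}
Under binary valuations, there is a polynomial-time algorithm with ratio $m$.
\end{proposition}

For the rest of this section, valuations are identical. An optimal sequence can have a large gap in only a few rounds. Between any two of its other rounds, the arriving goods are divided almost equally. We therefore cut the sequence into as many almost equally divisible segments as possible. The following subroutine, given in Appendix~\ref{app:balance}, recognizes such segments.

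\begin{lemma}\label{lem:balance}
There is an algorithm \textsc{Balance} that takes an integer $R\ge2$, a rational $\delta>0$ and a set $F\subseteq G$ with $v(F)\le R\delta$. It either fails or returns a partition of $F$ into $n$ bundles with gap at most $10\delta$. It does not fail if $F$ has such a partition with gap at most $2\delta$. Its running time is $R^{O(\sqrt R)}$ times a polynomial in the input size.
\end{lemma}

\begin{algorithm}[h]
\caption{\textsc{Checkpoints}}\label{alg:check}
\textbf{Input:} An instance with identical valuations and $v(G)>0$, and an integer $R\ge2$.\\
\textbf{Output:} An allocation sequence.
\begin{algorithmic}[1]
\STATE Set $\delta=v(G)/R$.
\STATE For all $0\le s<t\le m$, run \textsc{Balance} on $\{g_{s+1},\dots,g_t\}$. If it succeeds, create an arc $(s,t)$ and store the partition.
\STATE Find a path $0=t_0<t_1<\dots<t_k$ with as many arcs as possible.
\FOR{$j=1,\dots,k$}
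\STATE Sort the agents by nondecreasing load after round $t_{j-1}$.
\STATE Sort the bundles stored for $(t_{j-1},t_j)$ by nonincreasing value.
\STATE For each $i$, assign the goods of the $i$th bundle to the $i$th agent.
\ENDFOR
\STATE Assign the goods after round $t_k$ arbitrarily.
\end{algorithmic}
\end{algorithm}

If $v(G)=0$, every sequence is optimal. Otherwise we run Algorithm~\ref{alg:check}. It matches agents and bundles in opposite orders, as in the differencing method of Karmarkar and Karp~\cite{kk}. This prevents the errors of different segments from adding up.

\begin{theorem}\label{thm:alg}
Under identical valuations, for every $n\ge2$ and every integer $R\ge2$, Algorithm~\ref{alg:check} has ratio $20m/R+R$ and runs in time $R^{O(\sqrt R)}\poly(|\I|)$.
\end{theorem}
\begin{proof}
The algorithm makes $O(m^2)$ calls to \textsc{Balance} and finds a longest path in an acyclic graph. This gives the running time. Let $S$ be its output.

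We first show by induction on $j$ that the gap of $S$ after round $t_j$ is at most $10\delta$. This is trivial for $j=0$. Let $y_1\le\dots\le y_n$ be the loads after round $t_{j-1}$, and let $z_1\ge\dots\ge z_n$ be the values of the new bundles. For $i<i'$, we have
\[
y_{i'}-y_i\in[0,10\delta]\quad\text{and}\quad z_{i'}-z_i\in[-10\delta,0].
\]
The new loads $y_i+z_i$ and $y_{i'}+z_{i'}$ therefore differ by at most $10\delta$.

We next bound $k$ from below. Let $S^*$ be optimal, and call $t\in[m]$ \emph{calm} if $c_t(S^*)\le\delta$. At most $\OPT/\delta$ rounds are not calm. Suppose that $s<t$, that $t$ is calm, and that $s$ is calm or zero. The load vectors of $S^*$ at times $s$ and $t$ both have gap at most $\delta$, so their difference has gap at most $2\delta$. This difference lists the bundle values of a partition of $\{g_{s+1},\dots,g_t\}$. By Lemma~\ref{lem:balance}, $(s,t)$ is an arc. The calm rounds thus form a path from $0$, and
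\[
m-k\le\OPT/\delta.
\]

Each of the rounds $t_1,\dots,t_k$ costs at most $10\delta$, and every other round costs at most $v(G)=R\delta$. Hence
\[
\cost(S)\le10\delta m+R\delta\cdot\frac{\OPT}{\delta}
=\frac{10m}{R}\,v(G)+R\cdot\OPT
\le\left(\frac{20m}{R}+R\right)\OPT,
\]
where the last step uses Lemma~\ref{lem:grt}. \qed
\end{proof}

We draw two consequences. For $m\ge4$, the choice $R=\lceil(\log m/\log\log m)^2\rceil$ gives $R^{O(\sqrt R)}=m^{O(1)}$.

\begin{corollary}\label{cor:poly}
Under identical valuations, \problemname{} has a polynomial-time algorithm with ratio $O(m(\log\log m)^2/\log^2m)$. Under ETH, with $n$ part of the input, this ratio is optimal up to a factor $O((\log\log m)^4)$.
\end{corollary}

For $\alpha\ge1/2$, the choice $R=\lceil m^{1-\alpha}\rceil$ gives $20m/R+R=O(m^\alpha)$.

\begin{corollary}\label{cor:tradeoff}
Under identical valuations and for every fixed $\alpha\in[1/2,1)$, the ratio $O(m^\alpha)$ can be achieved in time $2^{O(m^{(1-\alpha)/2}\log m)}\poly(|\I|)$. Under ETH, with $n$ part of the input, the exponent is optimal up to a factor $O(\log^2m)$.
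\end{corollary}

The two optimality statements are parts (ii) and (iii) of Theorem~\ref{thm:inapprox}.

\section{Conclusion}

For identical valuations and a fixed arrival order, minimizing cumulative maximum envy is \NP-hard already for two agents. With an unbounded number of agents, and assuming ETH, the best polynomial-time ratio is $m/(\log m)^{2\pm o(1)}$.

Three gaps remain. Our ratios for identical valuations differ by a factor $(\log\log m)^4$. Algorithm~\ref{alg:check} guarantees no ratio below order $\sqrt m$, so we do not know whether Theorem~\ref{thm:inapprox}(iii) is nearly tight for $\alpha<1/2$. For binary valuations, our bounds differ by a factor $\log m$, and we do not know whether a ratio $o(m)$ is possible in polynomial time.

\appendix

\section{Omitted Proofs from Section~\ref{sec:hard}}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The cost of a given sequence can be computed in polynomial time, so the problem is in \NP. Take a \textsc{Partition} instance, consisting of positive integers with sum $2T$. Append $n-2$ copies of $T$, and call the resulting list $x_1,\dots,x_r$. This list can be split into $n$ parts of sum $T$ if and only if the original instance is a yes-instance.

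Let $a=nT+1$. The goods arrive in four phases:
\begin{enumerate}
\item \emph{opening} goods of values $a,2a,\dots,(n-1)a$;
\item for each $i\in[r]$, a \emph{block} consisting of one \emph{small} good of value $x_i$ followed by $n-1$ goods of value $na$;
\item \emph{closing} goods of values $(n-1)a,\dots,2a,a$;
\item $n-2$ goods of value zero.
\end{enumerate}
For $n=2$, all values are positive. Set
\[
\gamma=\frac{n(n-1)}2\,a+rn(n-1)a+\frac{(n-1)(n-2)}2\,a.
\]
An agent's \emph{small load} is the value of her small goods. The rest of her load is her \emph{large load}, which is a multiple of $a$. We show that an equal split of the $x_i$ exists if and only if $\OPT\le\gamma$.

\medskip
($\Rightarrow$) Allocate the small goods according to an equal split. Give the opening goods to distinct agents, at a total cost of $n(n-1)a/2$. The large loads are now $n$ consecutive multiples of $a$. Give every good of value $na$ to the agent with the smallest large load. She then has the largest one, and the large loads remain consecutive multiples of $a$. Small loads never exceed $T<a$, so loads and large loads rank the agents in the same order.

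Consider the $n$ rounds of one block. The small loads $y_1,\dots,y_n$ are the same after each of these rounds. The ranking rotates, so each agent has the largest load in exactly one of the rounds and the smallest load in exactly one. The block therefore costs
\[
n(n-1)a+\sum_iy_i-\sum_iy_i=n(n-1)a.
\]

After the last block, all small loads equal $T$. Give the closing good of value $ja$ to the agent who trails the leader by $ja$. That round costs $(j-1)a$, so the closing phase costs $(n-1)(n-2)a/2$. It ends with equal loads, and the total cost is $\gamma$.

\medskip
($\Leftarrow$) Fix any sequence. Let $\theta$ be the round of the last closing good, and let $\Delta=c_\theta$. We prove that the cost is at least $\gamma+\Delta$.

In an opening round $t\le n-1$, some agent still has nothing, so $c_t\ge ta$. The opening phase costs at least $n(n-1)a/2$.

Consider a block with rounds $t,\dots,t+n-1$. Summing the inequality of Lemma~\ref{lem:grt} over its last $n-1$ rounds gives
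\[
n(n-1)a\le\sum_{s=t+1}^{t+n-1}c_s+L_{t+n-1}-L_t.
\]
Some agent receives nothing in those $n-1$ rounds. Hence $L_{t+n-1}\le U_t$, and so $L_{t+n-1}-L_t\le c_t$. The block costs at least $n(n-1)a$.

For $1\le j\le n-2$, the good of round $\theta-j+1$ has value $ja$, which gives $L_{\theta-j}\le U_\theta-ja$. Some agent receives nothing in rounds $\theta-j+1,\dots,\theta$, which gives $U_{\theta-j}\ge L_\theta$. Thus $c_{\theta-j}\ge ja-\Delta$. Round $\theta$ and the $n-2$ rounds after it each cost $\Delta$. The last two phases therefore cost at least
\[
\sum_{j=1}^{n-2}(ja-\Delta)+(n-1)\Delta=\frac{(n-1)(n-2)}2\,a+\Delta.
\]

Adding these bounds shows that the cost is at least $\gamma+\Delta$. A sequence of cost at most $\gamma$ thus has $\Delta=0$, so its final small loads are congruent modulo $a$. They lie in $[0,nT]$ and $nT<a$, so they are equal. This is the required split. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

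We use a variant of the coloring reduction of Hosseini et al.~\cite{hosseini}, followed by the padding of~\cite{grt}. The point is that yes-instances have cost linear in the size of the graph.

Let $H=(V,E)$ be an instance of \textsc{3-Coloring} without isolated vertices, and let $D=3|E|$. Create three \emph{edge agents} for every edge, and three \emph{color agents} who value nothing. First come $D$ \emph{common goods}, which all edge agents value. Next comes one \emph{vertex good} for each vertex, which the agents of its incident edges value. Finally, append goods that nobody values until there are $m\ge4D$ goods. Note that $|V|\le2|E|<D$.

Suppose that $H$ is $3$-colorable. Give one common good to each edge agent, and give the vertex goods to the color agents according to a proper coloring. No agent ever values a bundle at more than $1$. From round $D$ on, each edge agent values her own bundle at $1$. Hence $\OPT\le D$.

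Conversely, suppose that the first $D+|V|<2D$ goods have an envy-free allocation. Some edge agent holds at most one good, so no bundle contains two common goods. Exactly three of the $D+3$ bundles therefore contain no common good.

For every edge, one of its three agents holds neither endpoint. She values her own bundle at most $1$, and hence she values every bundle at most $1$. So no bundle contains both endpoints, or an endpoint together with a common good. All vertex goods thus lie in the three bundles without a common good, and these bundles form a proper coloring.

If $H$ is not $3$-colorable, every sequence therefore has envy at least $1$ from round $D+|V|$ on, and $\OPT\ge m/2$. An algorithm with ratio less than $m/(2D)$ decides \textsc{3-Coloring}.

The choice $m=(4D)^{\lceil1/\varepsilon\rceil}$ proves the first claim. For the second, fix $\eta>0$ and take $m=2^{\lceil\eta D\rceil}$. For large $D$, a ratio $o(m/\log m)$ is less than $m/(2D)$. The running time is $2^{O(\eta|E|)}$ for arbitrary $\eta$, which contradicts ETH. \qed

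\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

Membership in \NP{} is clear. Let $x_1,\dots,x_r$ be a \textsc{Partition} instance with sum $W>0$. Writing each good as the pair of its values to agents $1$ and $2$, use the order
\[
(W,0),\ (0,W),\ (x_1,x_1),\ \dots,\ (x_r,x_r),\ (W,3W),\ (3W,4W).
\]
Track the vector $\bigl(v_1(A_1^t)-v_1(A_2^t),\ v_2(A_2^t)-v_2(A_1^t)\bigr)$. A sequence has cost zero exactly when both entries always stay nonnegative.

In such a sequence, the first good goes to agent $1$ and the second to agent $2$, which gives $(W,W)$. Every allocation of the next $r$ goods keeps both entries nonnegative. It ends at $(W+d,W-d)$, where $d\in[-W,W]$ is the difference between the two agents' shares of these goods.

The good $(W,3W)$ must go to agent $2$, since $W-d<3W$. This gives $(d,4W-d)$ and requires $d\ge0$. The last good must go to agent $1$, since $d<3W$. This gives $(d+3W,-d)$ and requires $d\le0$. Thus $\OPT=0$ if and only if $d=0$ is attainable, that is, if and only if the \textsc{Partition} instance is a yes-instance. \qed

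\section{Omitted Proofs from Section~\ref{sec:alg}}

\subsection{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}

Allocate the goods that nobody values arbitrarily, and leave them out of all bundles below. Let $f_i$ be the first round whose good agent $i$ values, or $\infty$ if there is none. Among the agents who value the current good, give it to one whose pair $(|A_i|,f_i)$ is lexicographically smallest. Here $A_i$ is the current bundle of $i$.

Every agent values all goods she holds, so $v_i(A_i)=|A_i|$. The value $v_i(A_j)$ increases only when $j$ receives a good that $i$ values. Just before that happens, $v_i(A_j)\le|A_j|\le|A_i|$. Hence $c_t\le1$ in every round, and the cost is at most $m$. This proves the claim when $\OPT\ge1$.

Now suppose that $\OPT=0$. The finite values $f_i$ are then distinct. Indeed, if $f_i=f_j=t$ for $i\ne j$, then in every sequence one of $i$ and $j$ envies the recipient of $g_t$. By induction over the rounds, each agent $i$ with finite $f_i$ receives $g_{f_i}$: her bundle is empty at that time, while every other agent who values this good already holds one.

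Suppose that $j$ receives a good that some $i\ne j$ also values. If $|A_j|<|A_i|$ beforehand, then $v_i(A_j)\le|A_i|-1$. Otherwise $|A_j|=|A_i|$ and $f_j<f_i$. In that case $A_j$ already contains $g_{f_j}$, which $i$ does not value, and again $v_i(A_j)\le|A_i|-1$. So the new good creates no envy, and the cost is zero. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

We use the following special case of a theorem of Buchem et al.~\cite[Theorem~12]{buchem}, in which all bundles have the same target interval.

\begin{quote}
Consider $r$ items with positive values at most $p$, a number $n$ of bundles, an interval $[\lambda,\lambda']$, and $\varepsilon>0$ with $1/\varepsilon$ an integer. In time $(r/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in $n$ and the input size, one can either find a partition with all bundle values in $[\lambda-\varepsilon p,\lambda'+\varepsilon p]$, or correctly report that no partition has all bundle values in $[\lambda,\lambda']$.
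\end{quote}

Goods of value zero can be placed anywhere, so we ignore them. If no goods remain, the task is trivial. Let $\mu=v(F)/n$.

\paragraph{Reducing the number of items.}
We group small goods, as is standard in scheduling~\cite{alon}. Each good of value at most $\delta$ starts as a \emph{packet} of its own. While two packets both have value at most $\delta$, merge them. Every resulting packet has value at most $2\delta$. The \emph{items} are these packets and the goods of value greater than $\delta$. All but at most one item have value greater than $\delta$, so there are at most $R+1$ items.

Suppose that $F$ has a partition with gap at most $2\delta$. Its bundle values lie within $2\delta$ of $\mu$. Let $\sigma_i$ be the total value of the goods of value at most $\delta$ in its first $i$ bundles, with $\sigma_0=0$. Lay the packets end to end on $[0,\sigma_n]$. In bundle $i$, replace the goods of value at most $\delta$ by the packets whose right endpoints lie in $(\sigma_{i-1},\sigma_i]$.

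The packets in the first $i$ bundles then have total value in $[\sigma_i-2\delta,\sigma_i]$. Each bundle value thus changes by at most $2\delta$. Hence the items have a partition with all bundle values in
\[
J=[\max\{0,\mu-4\delta\},\ \mu+4\delta].
\]
It therefore suffices to find a partition of the items with all bundle values within $5\delta$ of $\mu$, failing only if no partition has all its bundle values in $J$.

\paragraph{Case 1: $n\le\sqrt R$.}
Round each item value down to a multiple of $\delta/(R+1)$. Any bundle loses at most $\delta$. In these units, rounded bundle values are integers between $0$ and $R(R+1)$. Add the items one at a time and store one partition for each reachable vector of rounded bundle values, as in~\cite{sahni}. There are at most $(R^2+R+1)^n=R^{O(\sqrt R)}$ such vectors.

Return a partition whose rounded bundle values all lie in $[\mu-5\delta,\mu+4\delta]$, and fail if there is none. The true bundle values of a returned partition lie within $5\delta$ of $\mu$. Every partition with true bundle values in $J$ passes the test.

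\paragraph{Case 2: $n>\sqrt R$.}
Here $\mu\le R\delta/n<\sqrt R\,\delta$. If some item has value greater than $\mu+4\delta$, then no partition has all its bundle values in $J$, and we fail. Otherwise the largest item value $p$ is at most $(\sqrt R+4)\delta$.

Apply the quoted theorem to $J$ with $1/\varepsilon=\lceil\sqrt R\rceil+4$, and fail if it reports that no partition exists. Since $\varepsilon p\le\delta$, a returned partition has all bundle values within $5\delta$ of $\mu$. Since $r\le R+1$, the running time is $R^{O(\sqrt R)}$ times a polynomial in the input size. \qed

\end{document}
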